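# The price of consistency in selective sampling

Claude

*Autonomous unpublished manuscript*

A decision-maker who can consult an expert would like to do so rarely, and yet never contradict her. Banerjee, Halpern, and Peters showed that, for homogeneous linear separators and Gaussian instances in $\mathbb R^d$, asking whenever there is any doubt costs $\Theta(d^{3/2}\log T)$ requests in $T$ rounds. They left open whether the factor $d^{3/2}$ is needed by decision-makers that are error-free with high probability. We show that for $T\ge d^2$, the optimal expected number of requests for making no mistake at all, with probability $1-\delta$, is

$$\Theta\Big(d\,\log T\,\sqrt{\min\{d,\ \log(d\log T/\delta)\}}\Big).$$

Both bounds hold, with universal constants, for every centered log-concave distribution. The upper bound is attained by an efficient algorithm that knows neither the distribution nor the horizon. We also determine the optimal cost for all shorter horizons, and when a mistake costs any multiple $\lambda\ge1$ of a request.

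Additional Key Words and Phrases: Selective sampling, error-free learning, linear separators, log-concave distributions.

## 1 INTRODUCTION

How much advice an agent needs depends on how sure she has to be. Here are two examples.

**Vignette 1.** *Noor decides benefit claims, and may refer any claim to a review board. Nobody checks the claims that she decides alone. Her agency accepts a one percent chance that, over her whole career, she ever decides a claim differently than the board would have.*

**Vignette 2.** *A program screens customs declarations, and may pass any of them to an inspector. A wrong decision costs a thousand times as much as an inspection.*

Banerjee, Halpern, and Peters [4] call such agents *moderators*. They study the moderator $A_{CAL}$ of Cohn, Atlas, and Ladner [8], which asks for advice unless earlier advice determines the answer. Their main theorem gives its cost on Gaussian instances as $\Theta(d^{3/2}\log T)$, against a lower bound of $\Omega(d\log T)$ for arbitrary moderators.

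Neither vignette calls for the certainty that $A_{CAL}$ provides. But a moderator that errs about as often as it asks will not do either. We determine the cost of every level of caution between these extremes. Roughly, a moderator that errs once per $e^p$ requests must make $d\sqrt p$ requests each time the number of rounds doubles, and this many suffice. The cost stops growing at $p=d$, where it meets that of $A_{CAL}$.

### 1.1 Our model

We use the model of [4]. Fix $d\ge2$. Instances $X_1,X_2,\ldots$ are i.i.d. from a distribution $\mathcal D$ on $\mathbb R^d$. Their labels are $Y_t=\operatorname{sgn}(w^*\cdot X_t)$ for an unknown *target* $w^*\ne0$. In round $t$, a possibly randomized moderator sees $X_t$, and either asks for $Y_t$ or classifies $X_t$ without feedback. Let $Q_T$ and $M_T$ be the numbers of requests and mistakes in the first $T$ rounds. The cost in [4] is $Q_T+M_T$.

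We call $\mathcal D$ *admissible* if it has mean zero and a log-concave density. Examples are $N(0,\Sigma)$ for nonsingular $\Sigma$, and the uniform distribution on any convex body with centroid $0$. No symmetry is assumed.

The letters $c,C$ denote positive universal constants that may change from line to line, and $\Theta(\cdot)$ hides only such constants. We write $|x|$ for the Euclidean norm, and $\|U\|_q=(\mathbb E|U|^q)^{1/q}$ for a random scalar or vector $U$.

## 2 RESULTS

All our bounds are expressed through the function

$$F(K,T)=K\log(1+T/K).$$

It is increasing in both arguments, and $F(aK,T)\le aF(K,T)$ for $a\ge1$. For $K\ge1$, comparison with an integral gives

$$\tfrac12F(K,T)\le\sum_{t=1}^T\min\{1,K/t\}\le2F(K,T).\tag{1}$$

Our main result is the following.

**Theorem 1.** *For $0<\delta\le1/4$ and $T\ge1$, let $L(T)=\log(F(d,T)/\delta)$ and $K=d\sqrt{\min\{d,L(T)\}}$.*

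1. *There is a moderator, depending only on $d$ and $\delta$, with the following property. For every admissible $\mathcal D$ and every target, with probability at least $1-\delta$ it makes no mistake on the entire infinite stream, and $\mathbb EQ_T\le CF(K,T)$ for all $T$.*
2. *Fix any admissible $\mathcal D$ and any $T$. Suppose that a moderator, which may know $\mathcal D$ and $T$, has $\Pr(M_T\ge1)\le\delta$ for all targets. Then $\mathbb EQ_T\ge cF(K,T)$ for some target.*

For $T\ge d^2$, this is the bound in the abstract. It answers the question in [4, Appendix A]: in this range, order $d^{3/2}\log T$ is necessary exactly when $\log(1/\delta)+\log\log T=\Omega(d)$. If $T\ge d^2$ and $1/\delta$ are polynomial in $d$, the optimum is $\Theta(d\log^{3/2}d)$, whereas $A_{CAL}$ makes $\Theta(d^{3/2}\log d)$ requests.

The next theorem addresses Vignette 2.

**Theorem 2.** *For every admissible $\mathcal D$, $T\ge1$, and $\lambda\ge1$,*

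$$\inf_{\text{moderators}}\ \sup_{w^*}\ \mathbb E[Q_T+\lambda M_T]=\Theta\Big(F\big(d\sqrt{\min\{d,1+\log\lambda\}},\,T\big)\Big).$$

*The upper bound is attained by a moderator that depends only on $d$ and $\lambda$.*

Taking $\lambda=1$ closes the gap in [4]: the optimal cost is $\Theta(d\log(1+T/d))$. For the most cautious regime, we use the following extension of [4, Theorem 3] to all horizons and all admissible distributions. It is proved in Appendix B.

**Theorem 3.** *For every admissible $\mathcal D$, every target, and every $T\ge1$, $A_{CAL}$ has $\mathbb EQ_T=\Theta(F(d^{3/2},T))$.*

### 2.1 Bounds on Cost

Theorems 1 and 2 rest on a matching pair of bounds, proved in Section 5.

**Proposition 1.** *For each $p\in[1,d]$ there is a moderator $A_p$, depending only on $d$ and $p$, such that for every admissible $\mathcal D$, every target, and every $T$,*

$$\mathbb EQ_T\le CF(d\sqrt p,T)\qquad\text{and}\qquad\mathbb EM_T\le Ce^{-p}F(d\sqrt p,T).$$

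**Proposition 2.** *For every admissible $\mathcal D$ there is a prior on targets under which, for every moderator, every $p\in[1,d]$, and every $T$,*

$$\mathbb EQ_T+e^p\,\mathbb EM_T\ge cF(d\sqrt p,T).$$

*If $\Pr(M_T\ge1)\le1/4$, the same holds with $\Pr(M_T\ge1)$ in place of $\mathbb EM_T$.*

*Proof of Theorem 2.* Let $p=\min\{d,1+\log\lambda\}$. Since $e^p\le e\lambda$, Proposition 2 gives the lower bound. For the upper bound, use $A_p$ if $1+\log\lambda\le d$, and $A_{CAL}$ otherwise. □

*Proof of Theorem 1.* (1) The function $L$ is increasing and unbounded, and $L(1)>1$. For $\ell\ge1$, let *stage* $\ell$ consist of the rounds $t$ with $2^{\ell-1}<L(t)\le2^\ell$. Let $p_\ell=C_12^\ell$ for a large constant $C_1$. If $p_\ell\le d$, run a fresh copy of $A_{p_\ell}$ in stage $\ell$. Once $p_\ell>d$, start $A_{CAL}$ and run it forever.

The length $T_\ell$ of stage $\ell$ satisfies $F(d,T_\ell)\le\delta e^{2^\ell}$. So the expected number of mistakes in this stage is at most

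$$Ce^{-p_\ell}\sqrt{p_\ell}\,\delta e^{2^\ell}\le\delta2^{-\ell}$$

if $C_1$ is large enough. Hence the probability of ever making a mistake is at most $\delta$.

Let $K'=d\sqrt{\min\{d,2C_1L(T)\}}\le CK$. If $T\le K'$, then $Q_T\le T\le CF(K',T)$. Suppose that $T>K'$. Each copy $A_{p_\ell}$ started by time $T$ has $d\sqrt{p_\ell}\le K'$, and if $A_{CAL}$ has started then $K'=d^{3/2}$. By Proposition 1 and Theorem 3,

$$\mathbb EQ_T\le C\sum_{i\ge0}F(2^{-i/2}K',T)\le CF(K',T)\sum_{i\ge0}2^{-i/2}(1+i)\le CF(K,T).$$

(2) Write $L=L(T)$. Suppose first that $L$ exceeds a large constant $L_0$, and take $p=\min\{d,L/2\}$. Then $e^p\delta\le e^{-L/2}F(d,T)$, so Proposition 2 gives

$$\mathbb EQ_T\ge(c-e^{-L_0/2})F(d\sqrt p,T)\ge c'F(K,T).$$

If $L\le L_0$, then $F(K,T)\le\sqrt{L_0}\,e^{L_0}$, and it suffices to show that $\mathbb EQ_T\ge1/2$. A classification in round 1 is almost surely wrong for one of the targets $w$ and $-w$. So the moderator classifies in that round with probability at most $2\delta\le1/2$. □

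## 3 RELATED WORK

The closest work is [4]. Its analysis of $A_{CAL}$ uses Kabluchko's formulas for random cones [16], needs spherical symmetry after a linear change of variables, and takes $T\to\infty$ before $d\to\infty$. General analyses of $A_{CAL}$ use the disagreement coefficient [13] or perfect selective classification [11]. For log-concave distributions, Balcan and Long [3] bound the disagreement coefficient at radius $r$ by $O(\sqrt d\log(1/r))$. They also show that separators consistent with $t$ examples have error $O(d/t)$. The upper bound in Theorem 3 follows this route, without the logarithm.

Margin-based algorithms [2, 3] and active Perceptrons [10, 24] reach error $\epsilon$ with $\tilde O(d\log(1/\epsilon))$ labels, but the versions that do so may misclassify along the way. Our algorithm belongs to this family, and the idea of setting the margin from the observed mistakes comes from Dasgupta, Kalai, and Monteleoni [10].

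Zhang and Chaudhuri [25] show, for isotropic log-concave distributions, that a ball of hypotheses of radius $r$ supports predictions with error $re^{-p}$ at an abstention rate of $O(rp)$. Our upper bound replaces $p$ by $\sqrt p$, even though the distribution may have exponential tails. Appendix A explains why this takes more than a change of margin.

Tradeoffs between mistakes and requests have been studied for adversarial streams by Sayedi, Zadimoghaddam, and Blum [22], and for i.i.d. streams and general VC classes by Hanneke and Yang [14]. Recently, Cui, Mignacco, and Mori [9] studied the weighted cost of Theorem 2 for the Adatron rule on Gaussian data, in the limit where $T$ is proportional to $d$. Their myopic margin is proportional to a Gaussian quantile, so it already displays the $\sqrt{\log\lambda}$ scaling in that setting. They do not give lower bounds for arbitrary moderators or guarantees of zero mistakes. We know of no earlier lower bound that interpolates between $d\log T$ and $d^{3/2}\log T$.

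Several devices in our proofs are borrowed. Linearizing a stochastic recursion at its fixed point is classical [21], as is taking a median of estimates in a metric space (see [15]). Symmetrizing a convex body about a random midpoint, and using Šidák's inequality [23] to bound the volume of an intersection of slabs, are standard in convex geometry. The lower bounds also use the Lutwak–Zhang inequality [20] and the slicing theorem of Klartag and Lehec [17]. The latter is not needed for Gaussians.

## 4 DISCUSSION

Near-certainty is much cheaper than certainty. For fixed $\delta$, a moderator that agrees with the expert on every case pays a factor of only about $\sqrt{\log d+\log\log T}$ over the best moderator for the unit cost. Moreover, up to constants, no admissible distribution is easier or harder than the Gaussian.

Three limitations should be kept in mind.

1. Our moderator is error-free with probability $1-\delta$, rather than surely. This is unavoidable: by Theorems 1 and 3, $A_{CAL}$ is optimal up to constants once $\delta\le e^{-d}$.
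2. We bound the number of requests in expectation, and have made no attempt to keep the constants small.
3. As in [4], the expert is noiseless and the separator passes through the mean. We do not know the corresponding tradeoff for separators with a very small minority class.

## 5 COMPUTATIONAL COMPLEXITY AND PROOFS

### 5.1 The moderator and its computational complexity

After $n$ rounds, one can hope to locate the target to within about $d/n$. If the error pointed in a direction where $\mathcal D$ has an exponential tail, a margin of $pd/n$ would be needed. We therefore construct an estimate whose error is spread evenly over directions, apart from a much smaller remainder. We also let the margin grow with the norm of the instance, through the weight

$$\omega(x)=1+|x|/\sqrt d.$$

The moderator $A_p$ uses universal constants $\eta,\gamma,\kappa,\kappa',D,C_0$, chosen below in this order. Until $C_0$ is fixed, the constants $c,C$ do not depend on it.

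Let $n_0=\lceil C_0d\sqrt p\,\rceil$. Time is divided into *epochs* $j=0,1,\ldots$. When discussing epoch $j$, we write

$$n=2^jn_0,\qquad h=2^{-j}=n_0/n.$$

The epoch lasts $Dn$ rounds. During it, a *learner* runs Algorithm 1, using fresh rounds for each step, and is then idle.

**Algorithm 1** (the learner in epoch $j$). The input is the separator produced in epoch $j-1$, or an arbitrary separator if $j=0$.

1. *Whiten.* Compute the matrix $S$ of Lemma 3 below from $n$ unlabeled instances. Change coordinates linearly so that $S$ becomes the identity. Let $w$ be the unit normal of the input separator in these coordinates.

2. *Find the scale.* For $i=0,1,\ldots$, set $b=4^ih$ and do the following.
   - If $b>1$, *reset*: request the next $n_0$ labels, replace $w$ by a unit vector consistent with them, set $b=1$, and go to Step 3.
   - Otherwise, for $\lceil2^{-i}n\rceil$ rounds, request the label whenever $|w\cdot X|\le b$. If at most a $\kappa'b$ fraction of these rounds yield a label that contradicts $w$, go to Step 3.

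3. *Refine.* Let $Z$ denote the projection of $X$ onto $w^\perp$. For $v\in w^\perp$, define
$$g_v(X)=\tfrac12\big(Y-\operatorname{sgn}((w+v)\cdot X)\big)\,\mathbb 1\{|(w+v)\cdot X|\le b\}\,Z.$$
The label is requested only when the indicator is 1. Let $v_0=0$ and $m=\lceil\log n/\log(1/\gamma)\rceil$. For $k=1,\ldots,m$:
   - let $\bar g_k$ be the average of $g_{v_{k-1}}$ over the next $s_k=\lceil\gamma^{m-k}n\rceil$ rounds;
   - let $v_k$ be the projection of $v_{k-1}+\eta\bar g_k$ onto the ball $\{v\in w^\perp:|v|\le2\kappa b\}$.

   Output $\hat w_j=w+v_m$.

The three steps take at most $n$, $4n$, and $n/(1-\gamma)+m$ rounds, so a universal integer $D$ suffices.

The output defines *gate* $j$, which operates in the coordinates of epoch $j$. It requests the label of $x$ if

$$|\hat w_j\cdot x|\le h\,\omega(x),$$

and otherwise answers $\operatorname{sgn}(\hat w_j\cdot x)$.

In epoch 0, $A_p$ asks for every label. In epoch $j+1$, it asks if either the learner or gate $j$ requests the label. Otherwise it gives the answer of gate $j$.

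Each round takes $O(d^2)$ arithmetic operations. Computing $S$ takes $O(d^3+d^2(p+\log n)^2)$ further operations per epoch, which is $O(d^{5/2})$ per round when amortized. A reset solves a linear program with $d$ variables and $n_0$ constraints. The proof of Proposition 1 shows that the expected number of resets over the whole stream is $O(1)$.

### 5.2 Asking for Enough Advice

Call a random vector *round* if its distribution is admissible and its covariance matrix has eigenvalues in $[1/8,8]$. We use three known facts.

**Fact 1** ([18, 19]; see also [3]). *Orthogonal projections of round vectors are round. There is a universal $c_0\in(0,1)$ such that, in dimension at most 3, the density of a round vector satisfies $f(x)\ge c_0$ for $|x|\le c_0$, and $f(x)\le Ce^{-c|x|}$ for all $x$.*

**Fact 2** ([5]). *For each $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ such that, under any distribution, the probability that some homogeneous separator with error at least $\epsilon$ is consistent with $s$ labeled examples is at most $\exp(C_\epsilon d-c_\epsilon s)$.*

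**Fact 3** ([1]). *If $\mathcal D$ is admissible with covariance $\Sigma$, the empirical second-moment matrix of $Cd$ instances lies between $0.9\Sigma$ and $1.1\Sigma$, except with probability at most $\min\{1/16,e^{-c\sqrt d}\}$.*

For bounded $d$, the bound $1/16$ in Fact 3 follows from Chebyshev's inequality after enlarging $C$.

Let $\operatorname{err}(w)=\Pr(\operatorname{sgn}(w\cdot X)\ne Y)$. This quantity depends only on the separator, and not on the coordinates. The next three lemmas are proved in Appendix B.

**Lemma 1.** *Let $X$ be round in $\mathbb R^d$.*

*(a) If $|u|\ge1$ and $a>0$, then $\Pr(|u\cdot X|\le a\,\omega(X))\le Ca$.*

*(b) If a unit vector $w$ makes angle $\theta$ with $w^*$, then $c\theta\le\operatorname{err}(w)\le C\theta$. Moreover, for $0<b\le1$,*
$$\Pr\big(|w\cdot X|\le b,\ \operatorname{sgn}(w\cdot X)\ne Y\big)\ge c\min\{b,\theta\}.$$

**Lemma 2.** *Let $(\xi,Z)\in\mathbb R\times\mathbb R^{d-1}$ be round. There is a symmetric matrix $H$, with $cI\preceq H\preceq CI$, such that the following holds for all $\Delta\in\mathbb R^{d-1}$ and $0<b\le1$. Let*
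$$g=\tfrac12\big(\operatorname{sgn}\xi-\operatorname{sgn}(\xi+\Delta\cdot Z)\big)\,\mathbb 1\{|\xi+\Delta\cdot Z|\le b\}\,Z.$$

*(a) $|\mathbb Eg+H\Delta|\le C|\Delta|^2/b$.*

*(b) If $\zeta$ is the average of $s$ independent copies of $g-\mathbb Eg$, then for unit $u$ and $q\ge2$,*
$$\|u\cdot\zeta\|_q\le C\big(\sqrt{q|\Delta|/s}+q/s\big),\qquad\|\zeta\|_{4d}\le C\big(\sqrt{d|\Delta|/s}+d/s\big).$$

*(c) For $a>0$, $\Pr(|\Delta\cdot Z|\ge\max\{|\xi|,a\})\le C|\Delta|e^{-ca/|\Delta|}$.*

**Lemma 3.** *If $C_0$ is large enough, then from $n\ge n_0$ unlabeled instances one can compute a matrix $S$ that satisfies $\Sigma/2\preceq S\preceq2\Sigma$ with probability at least $1-e^{-p}/n$.*

Fix $\eta>0$ and $\gamma\in(0,1)$ such that $\|I-\eta H\|_{\rm op}\le\gamma^3$ for every $H$ within the bounds of Lemma 2.

Say that Step 1 *succeeds* if $\Sigma/2\preceq S\preceq2\Sigma$. Say that Step 2 *succeeds* if, when it ends, the angle between $w$ and $w^*$ is at most $\kappa b/2$. We will take $\kappa\le1/3$.

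If both steps succeed, then $w^*$ is a positive multiple of $w+v^*$, where $v^*\in w^\perp$ and $|v^*|\le\kappa b$. Put $\xi=(w+v^*)\cdot X$, so that $Y=\operatorname{sgn}\xi$. The pair $(\xi,Z)$ is round, because the map $X\mapsto(\xi,Z)$ has singular values in $[2/3,4/3]$. Also, $g_v$ is the vector $g$ of Lemma 2 with $\Delta=v-v^*$.

The following lemma is the main step. It splits the error into a part that is small in each fixed direction and a part that is small in norm.

**Lemma 4.** *Let $\kappa$ be small enough, and condition on any history in which Steps 1 and 2 succeed. Then $\mathbb E|v_m-v^*|\le Ch$. Moreover, $v_m-v^*=N+R$, where for every fixed $u\in w^\perp$,*

$$\|u\cdot N\|_{2p}\le\frac{Ch|u|}{C_0\sqrt d},\qquad\|R\|_{2d}\le\frac{Ch}{C_0^2\,p}.$$

*Proof.* Let $\Delta_k=v_k-v^*$, $\tilde\Delta_k=\Delta_{k-1}+\eta\bar g_k$, $P=I-\eta H$, and $r_k=d/(\gamma^{m-k}n)$. Then $d/s_k\le r_k$, $r_{k-1}=r_k/\gamma$, and $r_0\ge1$. Since $v^*$ lies in the ball onto which we project,

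$$|\Delta_k|\le|\tilde\Delta_k|\qquad\text{and}\qquad|\Delta_k|\le3\kappa b\le1.$$

By Lemma 2(a),

$$\tilde\Delta_k=P\Delta_{k-1}+\eta\zeta_k+\eta\beta_k,\qquad|\beta_k|\le C|\Delta_{k-1}|^2/b,\tag{2}$$

where $\zeta_k$ is $\bar g_k$ minus its conditional mean given the earlier batches.

We first bound the norm of the error. Apply Lemma 2(b) conditionally on $\Delta_{k-1}$, and use $|\beta_k|\le C\kappa|\Delta_{k-1}|$. This gives

$$\|\tilde\Delta_k\|_{4d}\le(\gamma^3+C\kappa)\|\Delta_{k-1}\|_{4d}+C\sqrt{r_k\|\Delta_{k-1}\|_{4d}}+Cr_k\le\gamma^2\|\Delta_{k-1}\|_{4d}+Cr_k.$$

For the last inequality, we fix $\kappa$ with $C\kappa\le(\gamma^2-\gamma^3)/2$ and use the AM–GM inequality. Since $|\Delta_0|\le r_0$ and $\gamma^2r_{k-1}=\gamma r_k$, induction yields

$$\|\Delta_k\|_{4d}\le\|\tilde\Delta_k\|_{4d}\le Cr_k.\tag{3}$$

As $r_m=d/n\le h/(C_0\sqrt p)$, the first claim follows.

Next let $\pi_k=\Delta_k-\tilde\Delta_k$ be the displacement caused by the projection. It vanishes unless $|\tilde\Delta_k|>\kappa b$, and its norm is at most $|\tilde\Delta_k|$. Thus $|\pi_k|\le|\tilde\Delta_k|^2/(\kappa b)$. Unrolling (2), we get $\Delta_m=N+R$, where

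$$N=\eta\sum_{k=1}^mP^{m-k}\zeta_k,\qquad R=P^m\Delta_0+\sum_{k=1}^mP^{m-k}(\eta\beta_k+\pi_k).$$

By (3), $\|\eta\beta_k+\pi_k\|_{2d}\le Cr_k^2/b$. Since $\gamma^m\le1/n$ and $h\le b\le1$,

$$\|R\|_{2d}\le n^{-3}+\frac Cb\sum_k\gamma^{3(m-k)}r_k^2\le\frac{C(d/n)^2}{b}\le\frac{Ch}{C_0^2\,p}.$$

Finally, $P^{m-k}u$ is a fixed vector of norm at most $\gamma^{3(m-k)}|u|$. By Lemma 2(b), (3), and $p\le d$,

$$\|u\cdot N\|_{2p}\le C|u|\sum_k\gamma^{3(m-k)}\Big(\sqrt{\frac{p\,r_{k-1}r_k}{d}}+\frac{p\,r_k}{d}\Big)\le C|u|\frac{\sqrt{pd}}{n}\le\frac{Ch|u|}{C_0\sqrt d}.\qquad\square$$

**Lemma 5.** *Let $C_0$ be large enough, and condition as in Lemma 4. The probability that gate $j$ misclassifies an independent instance is at most $Che^{-p}$.*

*Proof.* A mistake means that $\xi$ and $\xi+\Delta_m\cdot Z$ have opposite signs and that $|\xi+\Delta_m\cdot Z|>h\omega(X)$. This forces $|\Delta_m\cdot Z|\ge G$, where $G=\max\{|\xi|,h\omega(X)\}$. So either $|2N\cdot Z|\ge G$ or $|2R\cdot Z|\ge G$.

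For the first event, condition on $X$. If $C_0$ is large, Lemma 4 bounds the conditional $L_{2p}$ norm of $2N\cdot Z$ by $h\omega(X)/e$. Markov's inequality and Lemma 1(a) give

$$\Pr(|2N\cdot Z|\ge G)\le e^{-2p}\,\mathbb E\min\Big\{1,\frac{h^2\omega(X)^2}{\xi^2}\Big\}=e^{-2p}\int_0^1\Pr\Big(|\xi|\le\frac{h\omega(X)}{\sqrt y}\Big)dy\le Che^{-2p}.$$

For the second event, condition on $R$ instead. Use Lemma 2(c), the inequality $e^{-x}\le(p/x)^p$, and $p+1\le2d$:

$$\Pr(|2R\cdot Z|\ge G)\le C\,\mathbb E\big[|R|e^{-ch/|R|}\big]\le C\Big(\frac{Cp}{h}\Big)^p\,\mathbb E|R|^{p+1}\le Ch\Big(\frac{C}{C_0^2}\Big)^p.$$

This is at most $Che^{-p}$ for large $C_0$. □

On an infinite stream, an epoch will occasionally produce a poor separator. Step 2 lets the next epoch recover.

**Lemma 6.** *Let $C_0$ be large enough, and condition on any history in which Step 1 succeeds. Let $\varepsilon$ be the error of the input separator. Then:*

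*(a) the learner makes at most $Cn(h+\varepsilon)$ requests in expectation, and resets with probability at most $C(h+\varepsilon)$;*

*(b) $\mathbb E[\operatorname{err}(\hat w_j)\,\mathbb 1\{\text{Step 2 fails}\}]\le\frac14e^{-p}(h+\varepsilon)$.*

*Proof.* Let $\theta$ be the angle between the input vector and $w^*$. By Lemma 1(b), we can fix $\kappa'$ so that, whenever $b\le1$ and $\theta>\kappa b/2$, each test round yields a contradicting label with probability at least $2\kappa'b$.

(a) Let $I$ be the last value of $i$, and let $\bar b=4^Ih\ge b$. A test round yields a contradicting label with probability at most $\varepsilon$. By Markov's inequality, once $4^ih\ge8\varepsilon/\kappa'$, the search continues past $i$ with conditional probability at most $1/8$. Summing a geometric series gives $\mathbb E\bar b\le C(h+\varepsilon)$. A reset requires $\bar b>1$, which gives the bound on its probability.

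By Lemma 1(a), iteration $i$, if reached, makes at most $Cn4^ih$ requests in expectation. This bound also covers a reset. Likewise, Step 3 makes at most $Cnb$ requests in expectation given $b$. The total is at most $Cn\,\mathbb E\bar b$.

(b) Step 2 can fail in two ways. First, a test can be passed although $\theta>\kappa b/2$. By the Chernoff bound, this has probability at most

$$\sum_{i\ge0}\exp(-\kappa'2^in_0/4)\le Ce^{-cn_0}.$$

In this case the angle between $\hat w_j$ and $w^*$ is at most $\theta+2\kappa b\le5\theta$, so $\operatorname{err}(\hat w_j)\le C\varepsilon$.

Second, a reset can return a vector at angle more than $\kappa/2$ from $w^*$. By Lemma 1(b) and Fact 2, this has probability at most $e^{-cn_0}$ given that a reset occurs.

The expectation in (b) is therefore at most $Ce^{-cn_0}(h+\varepsilon)$. Since $n_0\ge C_0p$, the claim follows for large $C_0$. □

*Proof of Proposition 1.* Fix $C_0$ as required by Lemmas 3, 5, and 6. Let $\varepsilon_j=\operatorname{err}(\hat w_j)$, with $\varepsilon_{-1}\le1$. Let $\mathcal B_j$ be the event that Step 1 or Step 2 fails in epoch $j$. By Lemmas 3 and 6, and since $1/n\le h$,

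$$\mathbb E[\varepsilon_j\mathbb 1_{\mathcal B_j}]\le e^{-p}h+\tfrac14e^{-p}(h+\mathbb E\varepsilon_{j-1}).\tag{4}$$

Outside $\mathcal B_j$, we have $\varepsilon_j\le C|v_m-v^*|$ by Lemma 1(b). So Lemma 4 gives $\mathbb E\varepsilon_j\le C2^{-j}+\frac14\mathbb E\varepsilon_{j-1}$. By induction, $\mathbb E\varepsilon_j\le C2^{-j}$.

By Lemmas 3 and 6, the learner makes at most $Cnh=Cn_0$ requests in epoch $j$ in expectation. It resets with probability at most $C2^{-j}$.

By Lemmas 1(a) and 3, gate $j$ requests the label of an independent instance with probability at most $Ch$. By Lemma 5 and (4), it misclassifies such an instance with probability at most $Che^{-p}$. The gate is used on the $2Dn$ instances of epoch $j+1$, all of which are independent of it.

Hence each epoch contributes, in expectation, at most $Cn_0$ requests and $Ce^{-p}n_0$ mistakes. If $T>Dn_0$, at most $C\log(1+T/n_0)$ epochs have begun by time $T$, and both bounds follow. If $T\le Dn_0$, then $M_T=0$ and $Q_T=T\le CF(d\sqrt p,T)$. □

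### 5.3 Why Less Advice Does Not Suffice

An invertible linear change of variables preserves the problem. So in this subsection we assume that $\mathcal D$ has identity covariance. Let $k=d-1$, write $x=(\xi,z)\in\mathbb R\times\mathbb R^k$, and let $B$ be the unit ball of $\mathbb R^k$. Recall that $\operatorname{vol}(B)\le(C/\sqrt k)^k$. We need two more known results.

**Fact 4.** *An admissible density $f$ on $\mathbb R^d$ with identity covariance satisfies $\sup f\le C^d$.*

This combines the slicing theorem $f(0)\le C^d$ [17] with the inequality $\sup f\le e^df(0)$ [12].

**Fact 5** (Lutwak and Zhang [20]). *Let $q\ge1$, and let $U$ be uniform on an origin-symmetric convex body $W\subset\mathbb R^k$. The product $\operatorname{vol}(W)\cdot\operatorname{vol}\{z:\|U\cdot z\|_q\le1\}$ is maximized by $W=B$.*

The next lemma says that a large set of plausible targets leaves many labels in doubt, whatever its shape.

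**Lemma 7.** *Let $1\le p\le d$, $0<\rho\le1/\sqrt p$, and $\mu\in B$. Let $U$ be uniform on an origin-symmetric convex body $W$ with $\operatorname{vol}(W)\ge\rho^k\operatorname{vol}(B)$. There is a set of instances $(\xi,z)$, of $\mathcal D$-measure at least $c\rho\sqrt p$, on which $\xi+(\mu+U)\cdot z$ takes each sign with probability at least $ce^{-p}$ over $U$.*

*Proof.* By Borell's lemma (see [7]), there is a universal $A\ge e$ such that $\|U\cdot z\|_{2q}\le A\|U\cdot z\|_q$ for all $q\ge1$. Take $q=\max\{1,p/(2\log A)\}$, so that $cp\le q\le2k$. For $z\ne0$, the Paley–Zygmund inequality applied to $|U\cdot z|^q$ gives

$$\Pr\big(|U\cdot z|>\tfrac12\|U\cdot z\|_q\big)\ge\tfrac14A^{-2q}\ge ce^{-p}.$$

Since $U$ is symmetric, the required property holds at every instance such that, for some $a>0$,

$$|\xi+\mu\cdot z|\le a/2\qquad\text{and}\qquad\|U\cdot z\|_q>a.\tag{5}$$

A coordinate of a uniform point $U'$ of $B$ has density proportional to $(1-y^2)^{(k-1)/2}$. It therefore exceeds $\frac14\sqrt{q/k}$ with probability at least $ce^{-q}$, which gives $\|U'\cdot z\|_q\ge c\sqrt{q/k}\,|z|$. By Fact 5,

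$$\operatorname{vol}\{z:\|U\cdot z\|_q\le a\}\le\rho^{-k}\big(Ca\sqrt{k/q}\big)^k\operatorname{vol}(B)\le\Big(\frac{Ca}{\rho\sqrt p}\Big)^k.$$

For $a\le1$, the slab $|\xi+\mu\cdot z|\le a/2$ has measure at least $c_1a$ by Fact 1, where $c_1\in(0,1)$ is universal. By Fact 4 and $d\le2k$, the part of this slab where $\|U\cdot z\|_q\le a$ has measure at most $a\big(C_2a/(\rho\sqrt p)\big)^k$, for a universal $C_2\ge1$.

Take $a=c_1\rho\sqrt p/(2C_2)$. Then the set (5) has measure at least $c_1a/2$. □

*Proof of Proposition 2.* Let $w^*=(1,v^*)$, with $v^*$ uniform on $B$. Fix a round $t$, and put

$$t'=\max\{t,d\sqrt p\},\qquad\rho=k/(8et').$$

The first $t-1$ instances define affine hyperplanes that cut $B$ into at most $\sum_{i\le k}\binom{t-1}{i}\le(et'/k)^k$ convex cells. Given these instances and all their labels, $v^*$ is uniform on one cell $V$.

We make this posterior symmetric by revealing more information. Draw $v'$ uniformly from $V$, conditionally independently of everything else, and let

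$$\mu=(v^*+v')/2,\qquad U=(v^*-v')/2,\qquad W=(V-\mu)\cap(\mu-V).$$

Let $\mathcal G_t$ be generated by the first $t-1$ labeled instances, the moderator's random bits, and $\mu$. Given $\mathcal G_t$, the vector $U$ is uniform on $W$, and $v^*=\mu+U$.

Given $V$, the midpoint $\mu$ lies in $V$ and has density $2^k\operatorname{vol}(W)/\operatorname{vol}(V)^2$. Let $\mathcal E_t$ be the event that $\operatorname{vol}(W)\ge\rho^k\operatorname{vol}(B)$. Conditioning on the instances and summing over cells, we bound the probability that $\mathcal E_t$ fails by

$$\sum_V\frac{\operatorname{vol}(V)}{\operatorname{vol}(B)}\cdot\frac{2^k\rho^k\operatorname{vol}(B)}{\operatorname{vol}(V)}\le\Big(\frac{2\rho et'}{k}\Big)^k\le\frac14.$$

The action in round $t$ is determined by $\mathcal G_t$ and $X_t$, and $X_t$ is independent of $(\mathcal G_t,U)$. Define

$$\ell_t=\mathbb 1\{\text{request in round }t\}+e^p\,\mathbb 1\{\text{mistake in round }t\}.$$

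Suppose that $\mathcal E_t$ holds and $X_t$ lies in the set given by Lemma 7. Then each label has conditional probability at least $ce^{-p}$, so the conditional expectation of $\ell_t$ is at least $c$, whichever action is taken. Therefore

$$\mathbb E[\ell_t\mid\mathcal G_t]\ge c\rho\sqrt p\;\mathbb 1_{\mathcal E_t}\ge c\min\{1,d\sqrt p/t\}\,\mathbb 1_{\mathcal E_t}.\tag{6}$$

Taking expectations, summing over $t$, and using (1) proves the first claim.

For the second, let $\mathcal N_t\in\mathcal G_t$ be the event that no mistake precedes round $t$. Then

$$\sum_{t\le T}\mathbb 1_{\mathcal N_t}\ell_t\le Q_T+e^p\,\mathbb 1\{M_T\ge1\}.$$

If $\Pr(M_T\ge1)\le1/4$, then $\Pr(\mathcal N_t\cap\mathcal E_t)\ge1/2$ for all $t\le T$. Multiply (6) by $\mathbb 1_{\mathcal N_t}$ and sum as before. □

## A COMPARISON WITH THE LABEL COMPLEXITIES OF EARLIER ALGORITHMS

This appendix is an informal comparison, and no proof depends on it.

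The algorithm of [3] uses $O((d+\log(1/\delta)+\log\log(1/\epsilon))\log(1/\epsilon))$ labels to reach error $\epsilon$. A natural way to make it error-free over $T$ rounds is to widen its margins. By the abstention bound of [25], widening by a factor of order $L=\log(d\log T/\delta)$ is enough. For $L\le d$, this leads to about $dL\log T$ requests. Theorem 1 gives $d\sqrt L\log T$, and shows that no method does better.

For Gaussian instances, Gaussian tails already suggest the factor $\sqrt L$. For general log-concave instances, a bound on the Euclidean error does not yield it. Take independent Laplace coordinates, $w^*=e_1$, and $\hat w=e_1+re_2$ with $r$ small. Outside a margin $ar$, the separator $\hat w$ errs with probability at least $cre^{-Ca}$. So reducing its error to $re^{-p}$ takes $a=\Omega(p)$. Lemma 4 shows that our learner is very unlikely to produce an error vector of this kind.

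## B ADDITIONAL PROOFS

*Proof of Lemma 1.* (a) We may assume that $|u|=1$. For any unit vector $u'$ and any $y>0$, Fact 1 applied to the span of $u$ and $u'$ gives

$$\mathbb E\big[(1+(u'\cdot X)^2)\,\mathbb 1\{|u\cdot X|\le y\}\big]\le Cy.$$

Averaging over $u'$ in an orthonormal basis gives $\mathbb E[\omega(X)^2\mathbb 1\{|u\cdot X|\le y\}]\le Cy$. Since $\omega\ge1$,

$$\Pr(|u\cdot X|\le a\omega(X))\le\sum_{i\ge0}\Pr\big(|u\cdot X|\le2^{i+1}a,\ \omega(X)\ge2^i\big)\le\sum_{i\ge0}C4^{-i}2^{i+1}a\le Ca.$$

(b) Project onto a plane containing $w$ and $w^*$. The separators disagree on two sectors of angle $\theta$, so Fact 1 gives the bounds on $\operatorname{err}(w)$. These sectors contain a sector of radius $c_0$ and angle $\min\{b,\theta\}$ adjacent to the line $w\cdot x=0$. There, $|w\cdot x|\le b$ and the density is at least $c_0$. □

*Proof of Lemma 2.* Let $\bar f$ be the log-concave density of $(\xi,Z)$, and define

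$$H=\int zz^{\top}\bar f(0,z)\,dz.$$

Fix a unit vector $u$. Let $E$ be the span of $u$ and $\Delta$, and let $f$ be the density on $\mathbb R\times E$ obtained by integrating $\bar f$ over $E^\perp$. Fact 1 applies to $f$. Below, all integrals in $z$ are over $E$. By Fubini's theorem, $u^\top Hu=\int(u\cdot z)^2f(0,z)\,dz\in[c,C]$.

(a) We first show that for $\ell\in\{1,4\}$ and all real $y$,

$$\int|z|^\ell\,|f(y,z)-f(0,z)|\,dz\le C|y|.\tag{7}$$

For $|y|>c_0/2$, this follows from Fact 1. For $0<|y|\le c_0/2$, let $\tau=|y|/c_0$ and $y'\in\{0,y\}$. We have the convex combinations

$$(y',z)=\tau\Big(\frac{y'}\tau,0\Big)+(1-\tau)\Big(0,\frac z{1-\tau}\Big),\qquad\Big(0,\frac z{1+\tau}\Big)=\frac{(y',z)}{1+\tau}+\frac\tau{1+\tau}\Big(-\frac{y'}\tau,0\Big).$$

Since $f$ is log-concave, $f(\pm y'/\tau,0)\ge c_0$, and $f\le C$, it follows that

$$e^{-C\tau}f\Big(0,\frac z{1-\tau}\Big)\le f(y',z)\le e^{C\tau}f\Big(0,\frac z{1+\tau}\Big).$$

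Thus $|f(y,z)-f(0,z)|$ is at most the difference of these two bounds. After rescaling $z$, the left side of (7) is at most

$$\big[e^{C\tau}(1+\tau)^{\ell+\dim E}-e^{-C\tau}(1-\tau)^{\ell+\dim E}\big]\int|z|^\ell f(0,z)\,dz\le C\tau.$$

This proves (7).

Now let $\chi(y,z)=\frac12(\operatorname{sgn}y-\operatorname{sgn}(y+\Delta\cdot z))$. For fixed $z$, its integral over $y$ is $-\Delta\cdot z$. It is supported on an interval of length $|\Delta\cdot z|$, on which both $|y|$ and $|y+\Delta\cdot z|$ are at most $|\Delta\cdot z|$. We have

$$u\cdot\mathbb Eg=\iint\chi(y,z)\,\mathbb 1\{|y+\Delta\cdot z|\le b\}\,(u\cdot z)f(y,z)\,dy\,dz.$$

Dropping the indicator changes this by at most

$$C\int_{|\Delta\cdot z|>b}|\Delta\cdot z|\,|z|e^{-c|z|}dz\le\frac Cb\int|\Delta|^2|z|^3e^{-c|z|}dz\le\frac{C|\Delta|^2}b.$$

By (7), then replacing $f(y,z)$ with $f(0,z)$ changes it by at most

$$\int_{\mathbb R}\int_{|z|\ge|y|/|\Delta|}|z|\,|f(y,z)-f(0,z)|\,dz\,dy\le C\int_{\mathbb R}|y|\min\Big\{1,\frac{|\Delta|^3}{|y|^3}\Big\}dy\le C|\Delta|^2.$$

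What remains is $-\int(u\cdot z)(\Delta\cdot z)f(0,z)\,dz=-u^\top H\Delta$. Since $u$ is arbitrary and $b\le1$, this proves (a).

(b) For every integer $\ell\ge2$,

$$\mathbb E|u\cdot g|^\ell\le C|\Delta|\int|z|^{\ell+1}e^{-c|z|}dz\le\ell!\,C^\ell|\Delta|.$$

Under this moment condition, Bernstein's inequality [6, Theorem 2.10] gives

$$\Pr\Big(|u\cdot\zeta|>C\big(\sqrt{y|\Delta|/s}+y/s\big)\Big)\le2e^{-y}\qquad\text{for all }y>0.$$

Integrating this tail bound gives the first claim. For the second, take a $\frac12$-net of the unit sphere with at most $5^d$ points. Then $|\zeta|\le2\max_u|u\cdot\zeta|$ over the net, so $\|\zeta\|_{4d}\le2\cdot5^{1/4}\max_u\|u\cdot\zeta\|_{4d}$.

(c) By Fact 1, the probability is at most $C\int_{|z|\ge a/|\Delta|}|\Delta||z|e^{-c|z|}dz$, which gives the claim after decreasing $c$. □

*Proof of Lemma 3.* Form $J=\lceil C(p+\log n)/\sqrt d\,\rceil$ disjoint blocks of the size in Fact 3. Since $p\sqrt d\le d\sqrt p$ and $\log n\le\sqrt n$, they use at most $C(d\sqrt p+\sqrt{dn})$ instances. This is at most $n$ for large $C_0$.

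Let $S_1,\ldots,S_J$ be their second-moment matrices. Output any $S_i$ such that $\frac9{11}S_l\preceq S_i\preceq\frac{11}9S_l$ for more than half of the indices $l$. If there is none, output $S_1$. This takes $J^2$ matrix comparisons.

Call a block *good* if it satisfies the conclusion of Fact 3. If more than half of the blocks are good, then every good block qualifies. Also, every qualifying block is within a factor $11/9$ of a good one, so the output lies between $\Sigma/2$ and $2\Sigma$.

Let $\alpha=\min\{1/16,e^{-c\sqrt d}\}$. The probability that at least half of the blocks are not good is at most $2^J\alpha^{J/2}\le\alpha^{J/4}\le e^{-p}/n$. □

We end with the analysis of $A_{CAL}$, and restate the result first.

**Theorem 3.** *For every admissible $\mathcal D$, every target, and every $T\ge1$, $A_{CAL}$ has $\mathbb EQ_T=\Theta(F(d^{3/2},T))$.*

*Proof.* The moderator $A_{CAL}$ asks in round $t$ exactly when two separators consistent with the first $t-1$ labeled instances disagree on $X_t$. This condition is invariant under linear changes of variables. So we may assume that $\mathcal D$ has identity covariance and, in the notation of Section 5.3, that $w^*=(1,0)$. By (1), it suffices to show that $A_{CAL}$ asks in round $t$ with probability $\Theta(\min\{1,d^{3/2}/t\})$.

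*Upper bound.* Let $t\ge2$, and let $\vartheta$ be the supremum of the angles between $w^*$ and consistent vectors. The bound $\mathbb E\vartheta\le Cd/t$ is essentially due to [3]; we include a short proof.

Fix $0<\theta\le1$. The consistent vectors form a convex cone, which almost surely excludes $-w^*$. So if $\vartheta>\theta$, some consistent vector makes angle exactly $\theta$ with $w^*$.

The slab $|\xi|\le\theta$ has measure $\Theta(\theta)$. By Lemma 1(b), with the roles of the two vectors exchanged, every vector at angle $\theta$ has error at least $c$ conditional on this slab. Except with probability $e^{-ct\theta}$, the slab contains at least $ct\theta$ of the earlier instances. Fact 2, applied to the conditional distribution, now gives $\Pr(\vartheta>\theta)\le2e^{Cd-ct\theta}$. Hence

$$\mathbb E\vartheta\le\pi\int_0^1\Pr(\vartheta>\theta)\,d\theta\le Cd/t.$$

A request at $x=(\xi,z)$ implies that $|\xi|\le\vartheta|x|\le\vartheta\sqrt d\,\omega(x)$. By Lemma 1(a), this has probability at most $C\sqrt d\,\mathbb E\vartheta\le Cd^{3/2}/t$.

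*Lower bound.* Write $X_i=(\xi_i,Z_i)$, and let

$$W=\{u\in\mathbb R^k:|u\cdot Z_i|\le|\xi_i|\text{ for all }i<t\}.$$

Almost surely, $(1,u)$ is consistent for every $u$ in the interior of $W$.

Let $t'=\max\{t,d^{3/2}\}$ and $\sigma=\sqrt d/t'$, and let $\nu$ be the Gaussian measure $N(0,\sigma^2I_k)$. Šidák's inequality [23] says that the $\nu$-measure of an intersection of origin-symmetric slabs is at least the product of their measures. Thus

$$-\log\nu(W)\le\sum_{i<t}\phi\Big(\frac{|\xi_i|}{\sigma|Z_i|}\Big),\qquad\text{where }\phi(a)=-\log\Pr(|N(0,1)|\le a).$$

The function $\phi$ is decreasing and integrable on $(0,\infty)$. By Lemma 1(a), $\Pr(|\xi_i|\le a\sigma|Z_i|)\le Ca\sigma\sqrt d$. So each summand has expectation at most $C\sigma\sqrt d\int_0^\infty\phi$, and the sum has expectation at most $Cd$.

By Markov's inequality, with probability at least $1/2$ we have $\nu(W)\ge e^{-Cd}$. In that case,

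$$\operatorname{vol}(W)\ge(2\pi\sigma^2)^{k/2}e^{-Cd}>\rho^k\operatorname{vol}(B),\qquad\text{where }\rho=cd/t'\le1/\sqrt d.$$

If $W$ is unbounded, intersect it with a ball large enough to preserve this inequality. Apply Lemma 7 with $p=d$ and $\mu=0$. It shows that consistent separators disagree on a set of measure at least $c\rho\sqrt d\ge c'\min\{1,d^{3/2}/t\}$. □
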